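\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\corr}{\operatorname{corr}}
\allowdisplaybreaks

\title{\bf Necessary and Sufficient Conditions for Covariance Decay in the Hamiltonian Spatio-Temporal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazumder, Banerjee and Bhattacharya built a spatio-temporal process from damped Hamiltonian equations with a Gaussian random potential. Their main theorem states that its covariance vanishes as the spatial and/or temporal lag grows. We determine when such decay takes place. We let the potential have a spatial correlation $Q$ and a temporal correlation $R$, so that their model is the case $Q\equiv R\equiv1$, and we allow arbitrary masses $M_s\ge1$. Spatial decay, uniformly in time, holds exactly when $Q(s,s')/(M_sM_{s'})\to0$, and we find its order. Temporal decay requires $R\to0$. This condition is also sufficient, with no smallness assumption, when the spectral density of $R$ is bounded below, and for every $R$ when the masses are large. For power-law $R$ we obtain the exact asymptotics of the covariance. In particular, the spatial half of the original theorem holds with a sharp rate, whereas its temporal half fails for every admissible parameter value.
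\end{abstract}

\tableofcontents

\section{Introduction}

In meteorological and environmental data, dependence usually fades as observations move apart in space or in time. A model specified through its covariance function has this property by construction. For a model specified through nonlinear dynamics it has to be proved. The question is delicate when the evolution law is itself a Gaussian random function, as in Guha and Bhattacharya \cite{GB}, because the state at which the function is evaluated depends on the function.

Mazumder, Banerjee and Bhattacharya \cite{MBB} proposed such a model, based on a leap-frog discretization of damped Hamiltonian equations. One Gaussian potential acts at all locations and times, and the mass $M_s$ diverges as the spatial domain expands. Their Theorem 2.1 asserts that the covariance of the observed process tends to zero when the spatial lag, the temporal lag, or both tend to infinity. No rate is stated. Bhattacharya \cite{B26} later proved mean-square convergence of the scheme on bounded time intervals and listed its long-time behavior as a topic for future work.

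Two other lines of work are relevant. Hewing et al.\ \cite{Hew} and Ridderbusch et al.\ \cite{Rid} stress that iterating one sampled function is very different from sampling a new function at each step. In the theory of Markov chains in random environments, drift and minorization conditions yield ergodicity \cite{GR,LR,Tr} and transfer mixing properties from the environment to the chain \cite{Lo,LT,LRT}; see also \cite{Ha} for systems with stationary Gaussian noise. These results give sufficient conditions and upper bounds. We know of no earlier necessary condition, or exact rate, for covariance decay in the Hamiltonian model.

We provide both, for a potential with spatial correlation $Q$ and temporal correlation $R$. Theorem \ref{main} gives the criterion: $Q/(M_sM_{s'})\to0$ and $R\to0$. In space, the covariance is bounded above and below by the same expression, uniformly in time. In time, the covariance inherits the decay of $R$, and for power laws it is asymptotic to a constant multiple of $R$. These rates hold however strong the nonlinearity is, and they assume nothing about the mixing coefficients of the potential. For the original model, our results sharpen the spatial assertion of \cite[Theorem 2.1]{MBB} and refute the temporal one. They also show that its \emph{correlations} can tend to one while both lags diverge.

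The proofs use several known ideas: the Gaussian maximal correlation inequality \cite{Ge,KR}, coupling in a random environment \cite{GR,LR}, dominance of the first Wiener chaos under long memory \cite{Ta}, and likelihood-ratio differentiation \cite{Gl}. To show that the first chaos does not vanish we adapt the statistical tilt symmetry of disordered systems \cite{SVBO}.

Section \ref{model} defines the model and states the results, and Section \ref{concl} concludes. Appendix \ref{appA} derives a second-order recursion and moment bounds. Appendix \ref{appB} contains the proofs.

\section{Modified Hamiltonian equations and the extended model}\label{model}

\subsection{The leap-frog recursion with a space-time potential}

Fix a time step $\delta>0$ and parameters $|\alpha|<1$, $|\beta|<1$. Each location $s\in S\subset\R^2$ carries a deterministic mass $M_s\ge1$. Let $V_{s,n}(\cdot)$ be the potential at location $s$ and time $n\delta$. Put $F_{s,n}=\partial V_{s,n}$, where $\partial$ denotes the derivative of a function of one real variable. The observed process $Y$ and the latent process $X$ satisfy, for $n\ge0$,
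\begin{align}
Y_{n+1}(s)&=\beta Y_n(s)+\frac{\delta}{M_s}\Big\{\alpha X_n(s)-\frac\delta2F_{s,n}(Y_n(s))\Big\},\label{obs}\\
X_{n+1}(s)&=\alpha^2X_n(s)-\frac\delta2\big\{\alpha F_{s,n}(Y_n(s))+F_{s,n+1}(Y_{n+1}(s))\big\}.\label{lat}
\end{align}
When $V_{s,n}$ does not depend on $(s,n)$, these are equations (3) and (4) of \cite{MBB}.

\subsection{Specification and covariance analysis}

We use the following assumptions. The first two are in force throughout; the third is used only where stated.
\begin{enumerate}
\item[A1.] $Y_0(\cdot)$ and $X_0(\cdot)$ are independent centered Gaussian processes with variances $\sigma_\theta^2,\sigma_p^2>0$ and correlation functions $r_\theta,r_p$.
\item[A2.] $V$ is a centered Gaussian field independent of $(Y_0,X_0)$, with
\[
\cov\big(V_{s,n}(y),V_{s',n'}(y')\big)=Q(s,s')\,R(n-n')\,c_v(y-y'),
\]
where $Q$ and $R$ are correlation functions on $S$ and $\mathbb Z$. Its paths are twice continuously differentiable in $y$, and the spectral measure of $c_v$ charges $(0,\eta)$ for every $\eta>0$.
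\item[A3.] For some $\theta>0$, the sequence $R(\ell)-2\theta\mathbf 1_{\{\ell=0\}}$ is nonnegative definite. Equivalently, the spectral measure of $R$ dominates a positive multiple of Lebesgue measure.
\end{enumerate}

\begin{remark}\label{rem1}
A2 covers the three kernels $c_v$ named in \cite{MBB}: squared exponential, rational quadratic, and Mat\'ern with smoothness greater than 2. A3 holds for every nonconstant scale mixture $R(\ell)=\int e^{-t\ell^2}\pi(dt)$, since for $t>0$ the spectral density of $e^{-t\ell^2}$ is positive and jointly continuous in $t$ and the frequency. This class includes all squared exponential, Mat\'ern and rational quadratic correlations.
\end{remark}

Given locations $s,s'$, possibly equal, we drop them from the notation and mark quantities at $s'$ with a prime. Thus $M=M_s$, $M'=M_{s'}$, $Y'_n=Y_n(s')$, $Q=Q(s,s')$, $r_\theta=r_\theta(s,s')$, and so on. Put
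\[
K(n,n')=\cov(Y_n,Y'_{n'}),\qquad R^*(x)=\sup_{j\ge x}|R(j)|,\qquad v=-\partial^2c_v(0),\qquad \gamma=\frac{\delta^2}{2(1-\alpha)(1-\beta)}.
\]
Positive constants $c,C$ may change from line to line. They depend only on $\delta,\alpha,\beta,\sigma_\theta,\sigma_p,c_v$ and, in Theorems \ref{nec}, \ref{suf}(i) and \ref{exact}, on $R$. They never depend on the locations, the masses or the times.

Our main result is the following criterion.

\begin{thm}\label{main}
Suppose that $r_\theta,r_p\to0$ as $\|s-s'\|\to\infty$. Consider the statements:
\begin{enumerate}
\item[(a)] $\sup_{n,n'}|K(n,n')|\to0$ as $\|s-s'\|\to\infty$, and, for every $s,s'$, $K(n,n')\to0$ as $|n-n'|\to\infty$;
\item[(b)] $Q/(MM')\to0$ as $\|s-s'\|\to\infty$, and $R(\ell)\to0$ as $\ell\to\infty$.
\end{enumerate}
Then (a) implies (b). Conversely, (b) implies (a) under A3. It also implies (a) without A3 if all masses are at least a constant $M_0$ that does not depend on $R$.
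\end{thm}

The next three theorems are the components of this criterion. We begin with space.

\begin{thm}\label{space}
Let $\Theta=|r_\theta|+(|\alpha r_p|+|Q|)/(MM')$. For every $R$,
\[
\sup_{n,n'\ge0}|K(n,n')|\le C\,\Theta .
\]
If $r_pQ\ge0$, the supremum is also at least $c\,\Theta$.
\end{thm}

Next, no choice of damping or mass can erase persistent memory in the potential.

\begin{thm}\label{nec}
Suppose that $R(\ell)$ does not tend to zero. Then at every location there are times $n_1<n_2<\cdots$ such that
\[
\cov(Y_{n_i},Y_{n_j})\ge c/M^2\qquad\text{for all } i<j .
\]
\end{thm}

Call a positive nonincreasing sequence \emph{rapid} if it is $O(\ell^{-p})$ for every $p$.

\begin{thm}\label{suf}
Suppose that $R(\ell)\to0$.
\begin{enumerate}
\item[(i)] Assume A3 and put $q=\max(|Q|,|r_\theta|,|r_p|)$. There is a rapid sequence $\omega$, independent of the locations and masses, such that for all $n',\ell\ge0$,
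\[
|K(n'+\ell,n')|\le Cq\,\{R^*(\ell/2)+\omega(\ell)\}\Big\{\frac1M+\omega(n')\Big\}\Big\{\frac1{M'}+\omega(n')\Big\}.
\]
If $\sum_\ell|R(\ell)|<\infty$, then $\omega$ can be taken to decay exponentially.
\item[(ii)] There is a constant $M_0$, not depending on $R$, such that $K(n,n')\to0$ as $|n-n'|\to\infty$ whenever $M,M'\ge M_0$.
\end{enumerate}
\end{thm}

\begin{remark}
Under A3, $\operatorname{var}(Y_n)\ge c/M^2$ for $n\ge2$, by \eqref{chain} below. Hence, once $n'\ge2$ and $\omega(n')\le1/\max(M,M')$, part (i) also controls correlations:
\[
|\corr(Y_{n'+\ell},Y'_{n'})|\le Cq\,\{R^*(\ell/2)+\omega(\ell)\}.
\]
\end{remark}

The next result shows that the rate in (i) is attained. It applies, for example, to $R(\ell)=(1+\ell^2)^{-p}$ for every $p>0$.

\begin{thm}\label{exact}
Assume A3. Suppose that $R(\ell)$ is eventually positive, $R(\ell)\to0$, $R(\ell+1)/R(\ell)\to1$ and $R^*(\ell/2)=O(R(\ell))$. Then, for fixed $s,s'$,
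\[
\lim_{n',\ell\to\infty}\frac{K(n'+\ell,n')}{R(\ell)}=\frac{Q\,\chi(M,M')}{MM'},
\]
where $\chi$ is a nonnegative definite kernel on $[1,\infty)$ satisfying
\[
\chi(M,M)\ge c,\qquad |\chi(M,M')-\gamma^2v|\le C\Big(\frac1M+\frac1{M'}\Big)\qquad\text{for all }M,M'\ge1 .
\]
\end{thm}

\subsection{Connection to the model with a single potential}

The model of \cite{MBB} has $Q\equiv R\equiv1$, $r_p=e^{-\eta_1\|s-s'\|^2}$ and $r_\theta=e^{-\eta_2\|s-s'\|^2}$. Its mass is $M_s=\exp(\max_{u\in S}\|s^2-u^2\|^2)$, with $S$ compact and squares taken coordinatewise. Large spatial lags are reached by enlarging $S$, which makes the masses diverge. Our constants do not depend on $S$, so Theorem \ref{space} gives
\[
\sup_{n,n'\ge0}|K(n,n')|\asymp e^{-\eta_2\|s-s'\|^2}+\frac1{M_sM_{s'}} .
\]
This proves the spatial and the joint limits in \cite[Theorem 2.1]{MBB}, uniformly in time and with the optimal order.

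By Theorem \ref{nec}, the purely temporal limit claimed there is false at every location and for all admissible parameters. The gap in the proof is in its final upper bound (Appendix D of \cite{MBB}). That bound contains a term proportional to $M_s^{-1}(1-|\beta|^{n-n'})$, which does not vanish when only the time lag grows.

The last theorem describes the correlations of this model.

\begin{thm}\label{cutoff}
Let $Q\equiv R\equiv1$ and $\varphi(x)=\{1+\sigma_\theta^2x^2/(\gamma^2v)\}^{-1/2}$. There is a constant $\rho<1$ such that, whenever the correlation is defined,
\[
\big|\corr(Y_n,Y'_{n'})-\varphi(M\beta^n)\,\varphi(M'\beta^{n'})\big|\le|r_\theta|+C\Big(\rho^n+\rho^{n'}+\frac1M+\frac1{M'}\Big).
\]
\end{thm}

Let $\beta\ne0$, and let the distance, both masses and both times diverge. The correlation then tends to zero exactly when $\max(M|\beta|^n,M'|\beta|^{n'})\to\infty$, and to one exactly when this maximum tends to zero. The transition takes place in a bounded window around the time $\log M/\log(1/|\beta|)$. After that time the covariance is small only because the variances are small.

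\section{Summary and conclusion}\label{concl}

Damping and large masses cannot remove the dependence created by a potential shared across all times. The potential must itself decorrelate in time. For the correlation families of Remark \ref{rem1} this is also enough, for all parameter values, and the observed process inherits the power-law memory of the potential exactly. One case is left open: whether $R\to0$ suffices when A3 fails and the mass is below $M_0$.

\appendix

\section{Derivation of a second-order recursion and moment bounds}\label{appA}

Put $a=\alpha^2$, $\kappa=\delta^2(1+\alpha)/2>0$ and $U_n=\alpha X_n-\delta F_n(Y_n)/2$. Equations \eqref{obs} and \eqref{lat} give $Y_{n+1}=\beta Y_n+\delta U_n/M$ and $\delta U_{n+1}=a\delta U_n-\kappa F_{n+1}(Y_{n+1})$. Hence $z_n=MY_n$ satisfies
\begin{equation}\label{rec}
z_{n+1}=(a+\beta)z_n-a\beta z_{n-1}-\kappa F_n(z_n/M),\qquad n\ge1 .
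\end{equation}
With $w_n=(z_n,z_{n-1})^T$ and $\mathbf e=(1,0)^T$, this reads $w_{n+1}=Aw_n-\kappa F_n(z_n/M)\mathbf e$, where the matrix $A$ has eigenvalues $a$ and $\beta$. Choose a norm $|\cdot|$ on $\R^2$ that dominates the maximum norm and satisfies $|Aw|\le\rho_0|w|$ with $0<\rho_0<1$.

For a continuous function $f$ and $\varepsilon>0$, put
\[
b_\varepsilon(f)=\sup_y\{|f(y)|-\varepsilon|y|\}\ge0 .
\]
If $f$ is a stationary Gaussian process with continuous paths, then $b_\varepsilon(f)$ has all moments. Indeed,
\[
P(b_\varepsilon(f)>u)\le\sum_{j\in\mathbb Z}P\Big(\sup_{[0,1]}|f|>u+\varepsilon(|j|-1)\Big),
\]
and the supremum has Gaussian tails. Fix $\varepsilon\le1$ such that $\rho=\rho_0+\kappa\varepsilon|\mathbf e|<1$, and write $b=b_\varepsilon$. Since $M\ge1$, every $w$ with first coordinate $z$ satisfies
\begin{equation}\label{drift}
|Aw-\kappa f(z/M)\mathbf e|\le\rho|w|+Cb(f).
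\end{equation}
Write $\|\cdot\|_p$ for the $L^p$ norm. Since $\|w_1\|_p\le C_pM$, iterating \eqref{drift} gives, for every finite $p$,
\begin{equation}\label{mom}
\|w_n\|_p\le C_p(1+M\rho^n),\qquad \|Y_n\|_p\le C_p(M^{-1}+\rho^n),\qquad \|F_n(Y_n)\|_p\le C_p .
\end{equation}

Let $g_0=0$, $g_1=1$ and $g_{n+1}=(a+\beta)g_n-a\beta g_{n-1}$. Then $|g_n|\le C\rho_0^n$ and
\[
\kappa\sum_ng_n=\frac{\kappa}{(1-a)(1-\beta)}=\gamma .
\]
Solving \eqref{rec} gives $z_n=M\beta^nY_0+N_n$, where
\begin{equation}\label{N}
N_n=g_n\Big\{\delta\alpha X_0-\frac{\delta^2}2F_0(Y_0)\Big\}-\kappa\sum_{j=1}^{n-1}g_{n-j}F_j(Y_j),\qquad \|N_n\|_2\le C .
\end{equation}
Finally, the map $(Y_0,X_0,F_j(y))\mapsto(-Y_0,-X_0,-F_j(-y))$ preserves the law of the inputs and changes the sign of $Y_n$. Thus $\E Y_n=0$.

\section{Proofs of our results}\label{appB}

We use three standard facts about centered jointly Gaussian variables. For G1 and G3 see \cite[Chapters 4, 10 and 14]{Ja}, and for G2 see \cite[Chapter 7]{Le}. Let $\Pi$ be the orthogonal projection in $L^2$ onto the closed linear span of the variables. If $f$ is measurable with respect to a closed subspace of this span, then $\Pi f$ lies in that subspace.
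\begin{enumerate}
\item[G1.] Let $\varrho$ be the supremum of the correlations between elements of two such subspaces. If $f_1,f_2\in L^2$ are measurable with respect to the first and the second subspace respectively, then
\[
|\cov(f_1,f_2)|\le\varrho\|f_1\|_2\|f_2\|_2,\qquad|\cov(f_1,f_2)-\E[\Pi f_1\,\Pi f_2]|\le\varrho^2\|f_1\|_2\|f_2\|_2 .
\]
Both bounds hold because the $j$th Wiener chaoses have maximal correlation $\varrho^j$.
\item[G2.] Let $T$ be the supremum of countably many jointly Gaussian variables with arbitrary means and variances at most $\tau^2$. If $T$ is almost surely finite, then $P(T>\E T+u)\le e^{-u^2/(2\tau^2)}$ for $u>0$.
\item[G3.] (Cameron--Martin.) If $\zeta$ is in the span, then under the density $\exp(\zeta-\E\zeta^2/2)$ the family $(\zeta_t)$ has the original law of $(\zeta_t+\E\zeta_t\zeta)$.
\end{enumerate}
If two families have the same covariance $\Sigma$ and cross-covariance $x\Sigma$, then $\varrho\le|x|$. For several independent pairs of this kind, $\varrho$ is at most the largest $|x|$.

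Let $k(y)=-\partial^2c_v(y)=\int\cos(uy)\,\nu(du)$ be the covariance of $F_n$, and let $H$ be its reproducing kernel Hilbert space. Then $\langle k,h\rangle=h(0)$ and $\|k\|_H^2=v$. Since $\int u^2\nu(du)<\infty$, we also have $\|h\|_\infty+\|\partial h\|_\infty\le C\|h\|_H$. We write $h\mapsto F_n[h]$ for the continuous linear extension to $H$ of $k(\cdot-y)\mapsto F_n(y)$, and likewise for other fields. By A2, $\nu([-\eta,\eta])>0$ for each $\eta>0$. Hence
\begin{equation}\label{heta}
h_\eta(y)=\frac{\int_{[-\eta,\eta]}\cos(uy)\,\nu(du)}{\nu([-\eta,\eta])}\quad\text{satisfies}\quad h_\eta\in H,\quad h_\eta(0)=1,\quad|h_\eta|\le1,\quad|\partial h_\eta|\le\eta .
\end{equation}

\subsection{Proof of Theorem \ref{space}}

Condition on $\mathcal G=\sigma(Y_0,Y_0')$. The conditional means of $Y_n$ and $Y'_{n'}$ are functions of $Y_0$ and $Y_0'$ respectively. By G1 and \eqref{mom}, their covariance is at most $C|r_\theta|$ in absolute value.

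The conditional covariance equals $\cov(N_n,N'_{n'}\mid\mathcal G)/(MM')$. Given $\mathcal G$, the variables $N_n$ and $N'_{n'}$ are functions of $(\alpha X_0,F)$ and $(\alpha X_0',F')$, for which $\varrho\le|Q|+|r_p|\mathbf 1_{\{\alpha\ne0\}}$. Applying G1 conditionally, and then the Cauchy--Schwarz inequality and \eqref{N}, proves the upper bound.

For the lower bound, $K(0,0)=\sigma_\theta^2r_\theta$, and independence gives
\begin{equation}\label{K11}
K(1,1)-\beta^2K(0,0)=\frac{\delta^2\alpha^2\sigma_p^2r_p+\frac14\delta^4Q\,\E k(Y_0-Y_0')}{MM'} .
\end{equation}
Here
\[
\E k(Y_0-Y_0')=\int e^{-\sigma_\theta^2(1-r_\theta)u^2}\nu(du)\ge\int e^{-2\sigma_\theta^2u^2}\nu(du)>0 .
\]
When $r_pQ\ge0$ the two terms in \eqref{K11} cannot cancel, so $|K(0,0)|+|K(1,1)|\ge c\Theta$. \qed

\subsection{Proof of Theorem \ref{nec}}

We construct one random variable that stays correlated with $Y_n$ at arbitrarily late times. Let $R_\infty=\limsup|R(\ell)|>0$. For $t\ge1$ and $\eta>0$ put
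\[
\mathcal E=\exp\big(tF_0[h_\eta]-t^2\|h_\eta\|_H^2/2\big),
\]
and let $\tilde\E$ denote expectation under the density $\mathcal E$. Write $F_n=\tilde F_n+tR(n)h_\eta$. By G3, the law of $(Y_0,X_0,\tilde F)$ under this density is the original law of $(Y_0,X_0,F)$.

We have $\tilde\E|w_1|\le C(M+t)$ and $b(F_n)\le b(\tilde F_n)+t$. So \eqref{drift} gives $\tilde\E|Y_n|\le C_1t$, with $C_1$ independent of $n,M,t,\eta$. By \eqref{heta}, for every $\varepsilon_1>0$,
\[
\big|\tilde\E F_n(Y_n)-tR(n)\big|\le\tilde\E|\tilde F_n(Y_n)|+t\,\tilde\E|h_\eta(Y_n)-1|\le\E b_{\varepsilon_1}(F_0)+\varepsilon_1C_1t+\eta C_1t^2 .
\]
Choose $\varepsilon_1=R_\infty/(12C_1)$, then $t\ge1$ with $\E b_{\varepsilon_1}(F_0)\le R_\infty t/12$, and finally $\eta=R_\infty/(12C_1t)$. These choices do not depend on $M$, and they make the right side at most $R_\infty t/4$. Infinitely many $n$ have $|R(n)|\ge R_\infty/2$, and for these $|\tilde\E F_n(Y_n)|\ge R_\infty/4$.

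The absolute values of the coefficients of $z_{n+1},z_n,z_{n-1}$ in \eqref{rec} sum to at most 4. Hence
\[
|\E[\mathcal EY_m]|\ge\frac{\kappa R_\infty}{16M}\qquad\text{for infinitely many } m .
\]
By \eqref{mom}, a subsequence of these $Y_m$ converges weakly in $L^2$ to some $Y_*$. It satisfies $\|Y_*\|_2\ge\kappa R_\infty/(16M\|\mathcal E\|_2)\ge c/M$. By weak convergence, we can choose $n_1<n_2<\cdots$ inductively from this subsequence so that
\[
\E[Y_{n_j}Y_*]>\tfrac34\|Y_*\|_2^2\qquad\text{and}\qquad\E[Y_{n_i}Y_{n_j}]>\tfrac12\|Y_*\|_2^2\quad\text{for all } i<j .
\]
The $Y_n$ are centered, so the theorem follows. \qed

\subsection{Two lemmas}\label{lemmas}

Put $\Lambda_L=\sum_{|j|<L}|R(j)|$. If $R\to0$, then $L/\Lambda_L\to\infty$.

\begin{lem}\label{conc}
Let $\Phi_j(y)$ be a centered Gaussian field with continuous paths and covariance $R_1(j-j')k_1(y-y')$, where $|R_1|\le|R|$. Then for $u>0$,
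\[
P\Big(\frac1L\sum_{j=0}^{L-1}b(\Phi_j)>\E b(\Phi_0)+u\Big)\le\exp\Big(-\frac{u^2L}{2k_1(0)\Lambda_L}\Big).
\]
\end{lem}

\begin{proof}
The sum is the supremum of $\sum_j\{\pm\Phi_j(y_j)-\varepsilon|y_j|\}$ over all signs and rational $y_j$. Each of these variables has variance at most $k_1(0)L\Lambda_L$. Apply G2.
\end{proof}

Now assume A3. Our claims concern only distributions, so we may write $F=W+\sqrt\theta\,Z$. Here $W$ and $Z$ are independent Gaussian fields with the covariance of $F$, except that $R$ is replaced by $R_W=R-\theta\mathbf 1_{\{0\}}$ and by $\mathbf 1_{\{0\}}$ respectively.

Let $\mathcal F_n$ be generated by all of $W$ and $W'$, the initial values, and $Z_j,Z_j'$ for $j<n$. Then $w_n$ is $\mathcal F_n$-measurable and $Z_n$ is independent of $\mathcal F_n$. Since $Z_n(y)\sim N(0,v)$ for every $y$, the variable $\xi_n=-Z_n(Y_n)/\sqrt v$ is standard normal, independent of $\mathcal F_n$, and $\mathcal F_{n+1}$-measurable. Therefore
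\begin{equation}\label{chain}
w_{n+1}=Aw_n-\kappa W_n(z_n/M)\mathbf e+\varsigma\xi_n\mathbf e,\qquad\varsigma=\kappa\sqrt{\theta v},
\end{equation}
and, given $W$, this is a Markov chain with independent standard normal innovations.

For $m\le n$, let $G_{m,n}(w)$ be the mean of $z_n$, given $W$, for the chain \eqref{chain} started from $w$ at time $m$. It depends on $W$ only through $W_m,\dots,W_{n-1}$. For the actual process, $\E[z_n\mid\mathcal F_m]=G_{m,n}(w_m)$ when $1\le m\le n$.

\begin{lem}\label{forget}
Assume A3 and $R\to0$. There are functions $\Gamma_{m,n}$ of $W$ and a rapid sequence $\omega_0$, the latter independent of $M$, such that
\[
|G_{m,n}(w)-G_{m,n}(0)|\le\Gamma_{m,n}(1+|w|)\quad\text{for all }w,\qquad\|\Gamma_{m,n}\|_4\le\omega_0(n-m).
\]
If $R$ is absolutely summable, then $\omega_0$ can be taken to decay exponentially.
\end{lem}

\begin{proof}
The case $m=n$ is trivial. By stationarity, take $m=0$ and $n=L\ge1$. Fix $W$ and put
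\[
b_j=1+b(W_j),\qquad\bar b=\frac1L\sum_{j=0}^{L-1}b_j,\qquad D=\sum_{j=0}^{L-1}\rho^{L-1-j}b_j\ge1 .
\]
By \eqref{drift}, every solution of \eqref{chain} satisfies
\begin{equation}\label{path}
|w_j|\le\rho^j|w_0|+C\sum_{i=0}^{j-1}\rho^{j-1-i}(b_i+|\xi_i|).
\end{equation}
Thus the conditional $L^2$ norm of $z_L$ is at most $\rho^L|w_0|+CD$. If $L<16$ or $|w|>\rho^{-L/2}$, this already gives $|G_{0,L}(w)-G_{0,L}(0)|\le CD\rho^{L/2}(1+|w|)$.

Suppose now that $L\ge16$ and $|w|\le\rho^{-L/2}$. Given $w_j$, the density of $w_{j+2}=(z_{j+2},z_{j+1})^T$ is a product of two normal densities with variance $\varsigma^2$. On $[0,1]^2$ both of their means are bounded by $C(|w_j|+b_j+b_{j+1})$, by \eqref{drift}. So on this square the density is at least $\exp\{-C(|w_j|+b_j+b_{j+1})^2\}$.

We couple a copy $(w_j)$ started from $w$ with a copy $(\tilde w_j)$ started from 0, two steps at a time. At an even time $j$ put $T_j=|w_j|+|\tilde w_j|+b_j+b_{j+1}$. With probability $e^{-CT_j^2}$, send both copies to the same uniform point of $[0,1]^2$. Otherwise move them independently according to their residual laws. After meeting, the copies move together. Each copy solves \eqref{chain} with its own sequence of independent standard normal innovations, $(\xi_i)$ or $(\tilde\xi_i)$.

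Since $\E e^{|\xi_0|}\le2e^{1/2}$, both $\sum_{i<L}|\xi_i|$ and $\sum_{i<L}|\tilde\xi_i|$ are at most $2L$ outside an event of probability at most $2e^{-L/2}$. There are at least $L/8$ even times in $[L/2,L-2]$. Outside the exceptional event, \eqref{path} bounds the sum of $T_j$ over these times by $C_2\bar bL$. Hence at least $L/16$ of them satisfy $T_j\le16C_2\bar b$.

The successive times with this property are stopping times. At each of them the copies meet with conditional probability at least $p=e^{-C\bar b^2}$. Consequently,
\[
P(w_L\ne\tilde w_L\mid W)\le2e^{-L/2}+(1-p)^{L/16}\le3e^{-pL/16}.
\]
By the Cauchy--Schwarz inequality, $|G_{0,L}(w)-G_{0,L}(0)|\le CDe^{-pL/32}$. In all cases we may therefore take
\[
\Gamma_{0,L}=CD\exp\big(-cLe^{-C\bar b^2}\big).
\]

It remains to average over $W$. Since $\|D\|_8\le C$, H\"older's inequality and Lemma \ref{conc} give, for every $u>0$,
\[
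\|\Gamma_{0,L}\|_4^8\le C\exp\big(-cLe^{-C(1+u)^2}\big)+C\exp\big(-cu^2L/\Lambda_L\big).
\]
Let $u$ be a sufficiently small multiple of $\sqrt{\log L}$. For large $L$ the right side is then at most $Ce^{-c\sqrt L}+CL^{-cL/\Lambda_L}$, which decays faster than every power of $L$. If $\Lambda_L$ is bounded, the choice $u=1$ gives exponential decay. Passing to a nonincreasing majorant gives $\omega_0$.
\end{proof}

\subsection{Proof of Theorem \ref{suf}}\label{pfsuf}

\emph{Part (i).} We may assume that $\omega_0(L)\ge\rho^L$. Define $\omega$ by
\[
\omega(\ell)^2=\sum_{L\ge\max(1,\ell/2)}\sqrt L\,\omega_0(L-1).
\]
This sequence is rapid, and it decays exponentially if $\omega_0$ does. It satisfies $\omega(\ell)^2\le C\omega(\ell)$ and $\rho^\ell\le C\omega(\ell)$.

Put $n=n'+\ell$. The case $n=0$ follows from $K(0,0)=\sigma_\theta^2r_\theta$, so let $n\ge1$. With $\mathcal W=\sigma(W,W')$ and $\bar z_n=\E[z_n\mid\mathcal W]$,
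\begin{equation}\label{split}
MM'K(n,n')=\E\cov(z_n,z'_{n'}\mid\mathcal W)+\cov(\bar z_n,\bar z'_{n'}).
\end{equation}

Let $m=\max(n',1)$. Since $z'_{n'}$ is $\mathcal F_m$-measurable, we may replace $z_n$ by $G_{m,n}(w_m)-G_{m,n}(0)$ in the first term. Given $\mathcal W$, this variable is a function of $(Y_0,X_0,Z)$, and $z'_{n'}$ is a function of $(Y_0',X_0',Z')$. So G1, Lemma \ref{forget} and \eqref{mom} yield
\begin{align}
|\E\cov(z_n,z'_{n'}\mid\mathcal W)|&\le q\,\|\Gamma_{m,n}\|_4\,\big\|1+|w_m|\big\|_4\,\|z'_{n'}\|_2\notag\\
&\le Cq\,\omega(\ell)\{1+M\omega(n')\}\{1+M'\omega(n')\}.\label{first}
\end{align}

The second term of \eqref{split} vanishes if $n'=0$, so let $n'\ge1$. For $L\ge1$ put
\[
\Delta_{n,L}=G_{n-L,n}(0)-G_{n-L+1,n}(0),\qquad\Delta_n^*=\bar z_n-G_{1,n}(0).
\]
Then $\bar z_n=\sum_{L=1}^{n-1}\Delta_{n,L}+\Delta_n^*$. Call $\Delta_{n,L}$ the term of length $L$, for $L<n$, and $\Delta_n^*$ the term of length $n$. The term of length $L$ depends only on $W_{n-L},\dots,W_{n-1}$. Denote its $L^2$ norm by $t_L$.

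By the Markov property, this term is the conditional mean, given $W$, of $G_{n-L+1,n}(w)-G_{n-L+1,n}(0)$. Here $w$ is the state after one step from 0 when $L<n$, and $w=w_1$ when $L=n$. Lemma \ref{forget} therefore gives
\begin{equation}\label{tL}
t_L\le C\omega_0(L-1)\quad(L<n),\qquad t_n\le CM\omega_0(n-1).
\end{equation}
Because $\sqrt n\,\omega_0(n-1)\le\omega(n)^2\le\omega(\ell)\omega(n')$, it follows that
\begin{equation}\label{sums}
\sum_L\sqrt L\,t_L\le C\{1+M\omega(n')\},\qquad\sum_{L>\ell/2}t_L\le C\omega(\ell)\{1+M\omega(n')\}.
\end{equation}
Decompose $\bar z'_{n'}$ in the same way. Then $\sum_{L'}\sqrt{L'}\,t'_{L'}\le C\{1+M'\omega(n')\}$.

By A3, $R_W-\theta\mathbf 1_{\{0\}}$ is nonnegative definite. So for a finite set $I$ and $h_j\in H$,
\begin{equation}\label{riesz}
\Big\|\sum_{j\in I}W_j[h_j]\Big\|_2^2=\sum_{i,j\in I}R_W(i-j)\langle h_i,h_j\rangle\ge\theta\sum_{j\in I}\|h_j\|_H^2 .
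\end{equation}
In particular, these sums form the whole closed linear span of $(W_j)_{j\in I}$.

Consider a term of $\bar z_n$ of length $L$ and a term of $\bar z'_{n'}$ of length $L'$. For the spans of their two time windows we always have $\varrho\le|Q|$. If $L\le\ell/2$, the windows are more than $\ell/2$ apart, and \eqref{riesz} and the Cauchy--Schwarz inequality give
\begin{equation}\label{varrho}
\varrho\le\theta^{-1}|Q|\,R^*(\ell/2)\sqrt{LL'} .
\end{equation}
Apply G1 to each pair of terms and sum, using \eqref{sums}. The result is
\[
|\cov(\bar z_n,\bar z'_{n'})|\le C|Q|\{R^*(\ell/2)+\omega(\ell)\}\{1+M\omega(n')\}\{1+M'\omega(n')\}.
\]
Together with \eqref{split} and \eqref{first}, this proves (i).

\emph{Part (ii).} In this part the constants do not depend on $R$. For $n>L$, let $(\tilde w_j)$ solve \eqref{rec} with the same $F$, started from 0 at time $n-L$. Let $z_n^{(L)}$ be the first coordinate of $\tilde w_n$. By the mean value theorem,
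\[
|w_{j+1}-\tilde w_{j+1}|\le\Big[\rho+\frac CM\big\{b(\partial F_j)+|w_j|+|\tilde w_j|\big\}\Big]\,|w_j-\tilde w_j| .
\]
Multiply these inequalities, use $x\le e^{x-1}$, and bound $\sum_j(|w_j|+|\tilde w_j|)$ by \eqref{drift}. This gives
\[
|w_n-\tilde w_n|\le|w_{n-L}|\exp\Big[-(1-\rho)L+\frac{C_3}M\Big(|w_{n-L}|+\sum_{j=n-L}^{n-1}\{b(F_j)+b(\partial F_j)\}\Big)\Big].
\]
Let $C_4=\E b(F_0)+\E b(\partial F_0)+2$. By Lemma \ref{conc}, the last sum is at most $C_4L$ with probability tending to one as $L\to\infty$, uniformly in $n$.

Take $M_0=\max\{1,2C_3C_4/(1-\rho)\}$ and fix $M\ge M_0$. The variables $w_j$ are tight by \eqref{mom}, so $z_n-z_n^{(L)}\to0$ in probability, uniformly in $n>L$. These differences are bounded in $L^4$. Hence
\[
\sup_{n>L}\|z_n-z_n^{(L)}\|_2\to0\qquad\text{as } L\to\infty,
\]
and the same holds at $s'$.

By symmetry, let $n-n'\to+\infty$. It now suffices to show, for fixed $L$, that the following tend to zero: $\cov(z_n^{(L)},z_{n'}'^{(L)})$ for $n'>L$, which depends only on $n-n'$, and $\cov(z_n^{(L)},z'_{n'})$ for each of the finitely many $n'\le L$. Each is the covariance between a distant time shift of a fixed $L^2$ functional of $F$ and a fixed $L^2$ variable. Approximate both in $L^2$ by bounded continuous functions of finitely many of the underlying Gaussian variables. Since $R\to0$, the two Gaussian vectors become independent in the limit, and the claim follows. \qed

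\subsection{Proof of Theorem \ref{main}}

Suppose that (a) holds. Then \eqref{K11}, the lower bound following it, and $r_p\to0$ give $Q/(MM')\to0$. Theorem \ref{nec} gives $R\to0$. The converse statements follow from Theorems \ref{space} and \ref{suf}. \qed

\subsection{Proof of Theorem \ref{exact}}

We keep the notation of Sections \ref{lemmas} and \ref{pfsuf}.

\emph{Step 1: existence of the limit.} For large $\ell$ we have $R^*(\ell)\ge R(\ell)\ge cR^*(\ell/2)$. Iterating along powers of two shows that $R(\ell)\ge c\ell^{-p}$ for some $p$. Hence $\omega(\ell)=o(R(\ell))$.

Fix the two locations and let $n',\ell\to\infty$. By \eqref{first} and \eqref{sums}, the first term of \eqref{split} and the pairs with $L>\ell/2$ contribute $O(\omega(\ell))=o(R(\ell))$. By \eqref{tL} and \eqref{varrho}, the pairs with $L\le\ell/2$ and $L'=n'$ contribute $O(R^*(\ell/2)\omega(n'))=o(R(\ell))$. For each remaining pair, the covariance divided by $R(\ell)$ is bounded by $C\sqrt{LL'}\,\omega_0(L-1)\omega_0(L'-1)$, which is summable in $(L,L')$.

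By \eqref{riesz} and stationarity in time, there are elements $d_{L,j}\in H$, depending on $M$ but not on $n$, such that
\[
\Pi\Delta_{n,L}=\sum_{j=1}^LW_{n-j}[d_{L,j}].
\]
Their sum $d_L=\sum_jd_{L,j}$ satisfies $\|d_L\|_H\le C\sqrt L\,\omega_0(L-1)$. So $d(M)=\sum_Ld_L$ converges in $H$. For fixed $L,L'$, the second bound in G1 and \eqref{varrho} give
\[
\cov(\Delta_{n,L},\Delta'_{n',L'})=Q\sum_{j,j'}R(\ell-j+j')\langle d_{L,j},d'_{L',j'}\rangle+O\big(R^*(\ell/2)^2\big).
\]
After division by $R(\ell)$, this tends to $Q\langle d_L,d'_{L'}\rangle$. Dominated convergence proves the asserted limit, with
\[
\chi(M,M')=\langle d(M),d(M')\rangle .
\]

\emph{Step 2: $d(M)$ as a linear response.} Start the chain \eqref{chain} from 0 at time 0. By \eqref{path}, $\|w_j\|_4\le C$. For a bounded continuous function $h$, let $\psi_{L,h}(t)$ be the unconditional mean of $z_L$ when every $W_j$ is replaced by $W_j+th$. We compute the derivative $\lambda_L(h)=\partial\psi_{L,h}(0)$ in two ways.

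First let $h\in H$. The matrix $(R_W(i-j))_{0\le i,j<L}$ is invertible, so some linear combination $\zeta$ of the $W_i[h]$ satisfies $\E[\zeta W_j(y)]=h(y)$ for all $0\le j<L$. Since $G_{0,L}(0)=\sum_{i=1}^L\Delta_{L,i}$, G3 gives
\begin{equation}\label{resp1}
\lambda_L(h)=\E[\zeta\,G_{0,L}(0)]=\langle d_1+\dots+d_L,h\rangle\longrightarrow\langle d(M),h\rangle .
\end{equation}

Second, for any bounded continuous $h$, the perturbation can be absorbed into the innovations. Put $c_0=\kappa/\varsigma$. Taking the ratio of the normal transition densities gives
\begin{equation}\label{LR}
\psi_{L,h}(t)=\E\Big[z_L\exp\Big(-tc_0\sum_{j=0}^{L-1}\xi_jh(z_j/M)-\frac{t^2c_0^2}2\sum_{j=0}^{L-1}h(z_j/M)^2\Big)\Big].
\end{equation}
As $h$ is bounded, we may differentiate under the expectation:
\[
\lambda_L(h)=-c_0\sum_{j=0}^{L-1}\E\big[z_L\,\xi_j\,h(z_j/M)\big].
\]
In the $j$th term we may replace $z_L$ by $G_{j+1,L}(w_{j+1})$. We may then subtract $G_{j+1,L}(0)$, because $\xi_j$ is centered and independent of $(W,z_j)$. Lemma \ref{forget} and H\"older's inequality bound this term by $C\omega_0(L-j-1)\|h(z_j/M)\|_4$. Applying this to $h-h(0)$ and summing over $j$, we obtain
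\begin{equation}\label{resp2}
|\lambda_L(h)-h(0)\lambda_L(1)|\le C\|\partial h\|_\infty/M,\qquad h\in H .
\end{equation}

\emph{Step 3: the response to a constant force.} Let $(z_j)$ be the chain driven by $W_j+t$ and started from 0. Since $(1-a)(1-\beta)\gamma=\kappa$, the sequence $z_j+\gamma t$ solves \eqref{chain} with the fields $W_j(\cdot-\gamma t/M)$, and it starts from $(\gamma t,\gamma t)^T$. These translated fields have the same joint law as $W$. Hence
\[
\psi_{L,1}(t)=\E G_{0,L}\big((\gamma t,\gamma t)^T\big)-\gamma t .
\]
Lemma \ref{forget} now gives
\[
|\psi_{L,1}(t)-\psi_{L,1}(0)+\gamma t|\le C\omega_0(L),\qquad|t|\le1 .
\]
On the other hand, for $h=1$ the exponential in \eqref{LR} is $e^{\zeta-\tau/2}$, where now $\zeta\sim N(0,\tau)$ and $\tau=c_0^2t^2L$. Since $\E(e^{\zeta-\tau/2}-1-\zeta)^2=e^\tau-1-\tau$, the Cauchy--Schwarz inequality gives
\[
|\psi_{L,1}(t)-\psi_{L,1}(0)-t\lambda_L(1)|\le Ct^2L,\qquad t^2L\le1 .
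\]
Taking $t=L^{-2}$ in the last two displays, we find $|\lambda_L(1)+\gamma|\le C\{L^2\omega_0(L)+L^{-1}\}\to0$.

\emph{Step 4: conclusion.} Letting $L\to\infty$ in \eqref{resp1} and \eqref{resp2} yields
\[
|\langle d(M),h\rangle+\gamma h(0)|\le C_5\|\partial h\|_\infty/M\qquad\text{for all }h\in H .
\]
Take $h=h_\eta$ with $\eta=\gamma/(2C_5)$. Then $\|d(M)\|_H\ge\gamma/(2\|h_\eta\|_H)$ for every $M\ge1$, which proves $\chi(M,M)\ge c$. Since $h(0)=\langle k,h\rangle$ and $\|\partial h\|_\infty\le C\|h\|_H$, the same inequality gives $\|d(M)+\gamma k\|_H\le C/M$. As $\|k\|_H^2=v$, the bound on $\chi(M,M')-\gamma^2v$ follows. \qed

\subsection{Proof of Theorem \ref{cutoff}}

Here one function $F$ acts at all locations and times. By the mean value theorem and \eqref{mom},
\[
\|F(Y_j)-F(0)\|_2\le\|Y_j\|_4\,\big\|b(\partial F)+|Y_j|\big\|_4\le C(M^{-1}+\rho^j).
\]
Insert this into \eqref{N}, and recall that $|g_j|\le C\rho_0^j$, $\rho_0<\rho$ and $\kappa\sum_jg_j=\gamma$. With $\hat z_n=M\beta^nY_0-\gamma F(0)$, we get
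\[
\|z_n-\hat z_n\|_2\le C(M^{-1}+\rho^n).
\]
Both variables are centered and $\|\hat z_n\|_2\ge\gamma\sqrt v$. After each is divided by its norm, their distance is at most $2\|z_n-\hat z_n\|_2/\|\hat z_n\|_2\le C(M^{-1}+\rho^n)$. The same holds at $s'$. Finally, $F(0)$ is independent of $(Y_0,Y_0')$, so
\[
\big|\corr(\hat z_n,\hat z'_{n'})-\varphi(M\beta^n)\varphi(M'\beta^{n'})\big|\le|r_\theta| .
\]
The triangle inequality completes the proof. \qed

\end{document}
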